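\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ha}{\mathcal{H}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Supp}{Supp}

\begin{document}

\title{A common generalization of the theorems of Minkowski and Strassen}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chon\'e, Gozlan and Kramarz characterized the positively $1$-homogeneous convex order by the existence of an unnormalized kernel preserving first moments. They left open whether such a kernel has an explicit form beyond dimension one. We show that it can always be generated by convex sets. A pair of measures is irreducible if and only if it is linked by the exponentially weighted surface area measures of a single closed convex set. Subject to a transversality condition, this set is unique up to translation. Minkowski's existence theorem and the moment measure theorem are the cases where the first measure is a Dirac mass. For an arbitrary ordered pair, the same structure holds cell by cell for the unique solution of a weak transport problem. In particular, any two measures in convex order, in any dimension and with only first moments, have a canonical affinely equivariant martingale coupling given by gradients of convex functions.
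\end{abstract}
\maketitle

\section*{Introduction}

The aim of this paper is to describe explicitly the kernels whose existence is asserted by Strassen's theorem \cite{Str65} and by its unnormalized variant \cite{CGK23}.

Throughout, $\mu$ is a probability measure and $\nu$ a finite nonnegative measure on $\R^d$, both with a finite first moment. One writes $\mu\leq_{phc}\nu$ if $\int\varphi\,d\mu\leq\int\varphi\,d\nu$ for every convex positively $1$-homogeneous $\varphi:\R^d\to\R$. We denote by $\St(\mu,\nu)$ the set of nonnegative kernels $q=(q^x)_{x\in\R^d}$ such that
\[
\mu q:=\int q^x\,\mu(dx)=\nu\qquad\text{and}\qquad\int y\,q^x(dy)=x\quad\text{for $\mu$ almost every }x.
\]
The mass of $q^x$ is not prescribed. Chon\'e, Gozlan and Kramarz \cite[Theorem 5.2]{CGK23} proved, under compactness assumptions later removed by Schrott and Toneian \cite{SchT23}, that $\mu\leq_{phc}\nu$ if and only if $\St(\mu,\nu)\neq\emptyset$. For measures on the hyperplane $\{y_d=1\}$, the elements of $\St(\mu,\nu)$ are the martingale kernels, and this is Strassen's theorem. In the labor market of \cite{CGK23}, $q^x$ is the workforce of a firm whose total demand for skills is $x$.

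These proofs do not say what $q$ looks like. When $d=1$ and $\nu$ is carried by $(0,\infty)$, one can take $q^x=x\,\nu/\int y\,d\nu$. The question of an explicit construction in higher dimension is raised in \cite[Remark 5.1]{CGK23}.

Our answer starts from the divergence theorem. Let $C\subset\R^d$ be a closed convex set with nonempty interior, support function $h_C$ and outer unit normal $n_C$. For $x$ in the interior of $\{h_C<\infty\}$, define a measure on the unit sphere $\Sp$ by
\begin{equation}\label{eq:sigma}
\int f\,d\sigma_C^x=\frac{\int_{\partial C}f(n_C(z))\,e^{x\cdot z}\,\Ha^{d-1}(dz)}{\int_Ce^{x\cdot z}\,dz}.
\end{equation}
Then $\int u\,\sigma_C^x(du)=x$, so every convex set generates a kernel preserving first moments. Let $\hat\nu$ be the image of $|y|\,\nu(dy)$ under $y\mapsto y/|y|$. If $C$ solves
\begin{equation}\label{eq:M}\tag{M}
\int\sigma_C^x\,\mu(dx)=\hat\nu,
\end{equation}
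then an element of $\St(\mu,\nu)$ is given by
\begin{equation}\label{eq:explicit}
q^x(dy)=\frac{d\sigma_C^x}{d\hat\nu}\Big(\frac{y}{|y|}\Big)\,\nu(dy),
\end{equation}
with density $1$ at $y=0$. For $d=1$ and $C=(-\infty,0]$, this is the kernel recalled above. For $\mu=\delta_0$, Equation \eqref{eq:M} prescribes the surface area measure of $C$ divided by its volume, which is Minkowski's problem up to a dilation.

Our first main result settles the solvability of \eqref{eq:M}. As in martingale transport \cite{BBST23}, we call $(\mu,\nu)$ \emph{irreducible} if, whenever $\mu(A)\nu(B)>0$, some $q\in\St(\mu,\nu)$ satisfies $\int_Aq^x(B)\,\mu(dx)>0$. Suppose that the support of $\nu$ spans $\R^d$. We prove in Theorem \ref{thm:main} that
\[
\text{\emph{Equation \eqref{eq:M} has a solution if and only if $(\mu,\nu)$ is irreducible.}}
\]
Moreover, up to translation, exactly one solution satisfies the transversality condition
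\begin{equation}\label{eq:T}\tag{T}
\int\Big(\int h_C\,dq^x-\int h_C\,d\sigma_C^x\Big)\,\mu(dx)\leq0,\qquad\forall q\in\St(\mu,\nu).
\end{equation}
This condition is automatic if $h_C\in L^1(\nu)$. The set $C$ is bounded exactly when the inequalities defining $\leq_{phc}$ are strict for all nonlinear $\varphi$ (Theorem \ref{thm:bounded}).

Our second result is the martingale form of this statement (Theorem \ref{thm:martingale}). If $\mu,\nu$ form an irreducible pair in the usual convex order $\leq_c$ on $\R^n$, there is one convex function $\psi$ such that
\begin{equation}\label{eq:mart}
X\sim\mu,\qquad \mathrm{Law}(Z\mid X=x)\propto e^{x\cdot z-\psi(z)}\,dz,\qquad Y=\nabla\psi(Z)
\end{equation}
defines a martingale $(X,Y)$ with $Y\sim\nu$. The case $\mu=\delta_0$ is the moment measure theorem of Cordero-Erausquin and Klartag \cite{CEK15}.

Our third result removes irreducibility. For every pair $\mu\leq_{phc}\nu$, an explicit weak transport problem with unnormalized kernels selects a unique element of $\St(\mu,\hat\nu)$, even when the total cost is infinite. This kernel has the form \eqref{eq:sigma} on each cell of a partition into convex cones (Theorem \ref{thm:general} and Corollary \ref{cor:wot}). Consequently, every pair $\mu\leq_c\nu$ has a canonical martingale coupling, which has the form \eqref{eq:mart} on each cell and commutes with invertible affine maps (Corollary \ref{cor:mart}).

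The closest results in martingale transport concern two other couplings. Bass martingales were constructed for irreducible pairs with second moments in \cite{BBST23}, and with moments of order $p>1$ in \cite{HJLOP}. See \cite{ScT24} for reducible pairs, and \cite{AM26} for other reference laws on the line. The martingale Schr\"odinger bridge \cite{NW24,CMS25,BBBL26} is defined when some martingale coupling has finite entropy. The coupling obtained here involves no reference law and no finiteness condition beyond first moments. The reason is an a priori bound, \eqref{eq:apriori} below, whose right-hand side is the dimension. For Bass martingales, Beiglb\"ock, Hasenbichler and Pammer \cite{BHP26} showed that the convex gradient structure alone does not give uniqueness, because the Jensen gap of a non-integrable convex function may depend on the coupling. Condition \eqref{eq:T} takes care of this phenomenon. We do not know whether \eqref{eq:M} can also have solutions violating \eqref{eq:T}.

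On the geometric side, the closest result is the solution of the functional Minkowski problem by Falah and Rotem \cite{FR25}. It corresponds to $\mu=\delta_{e_d}$ and $\nu$ carried by $\{y_d\geq0\}$. Minkowski problems with a given weight are studied in \cite{KL23}, whereas the weight in \eqref{eq:M} depends on the unknown set. Our variational argument follows Aleksandrov's method (see \cite{Sch14}), and uses the Pr\'ekopa--Leindler inequality as in \cite{BB13,CEK15}. The identity $\E[Y\mid X]=X$ in \eqref{eq:mart} is known in statistics as a property of conjugate priors \cite{DY79}.

Section \ref{sec:1} studies the measures $\sigma_C^x$. Equation \eqref{eq:M} is solved in Section \ref{sec:2}, and Section \ref{sec:3} translates the result to martingales. Section \ref{sec:4} treats arbitrary pairs. Three technical lemmas are proved in the Appendix.

\section{Kernels generated by a convex set}\label{sec:1}

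After reducing the problem to the sphere, we establish two identities, an inequality and a compactness property for the measures $\sigma_C^x$.

\subsection{Notation and reduction to the sphere}
The set $\M(\Sp)$ of finite nonnegative measures on $\Sp$ carries the weak topology. For a measure $m$, we write $|m|$ for its mass, we call $\int y\,m(dy)$ its \emph{resultant}, and we denote by $\Z(m)$ the closed convex cone generated by its support, with $\Z(0)=\{0\}$. The closed ball of center $0$ and radius $R$ is $B_R$, and $\omega$ is the uniform probability on $\Sp$. Kernels equal $\mu$ almost everywhere are identified.

The measures $\nu$ and $\hat\nu$ give the same integral to positively $1$-homogeneous functions. Hence $q\mapsto\hat q$ maps $\St(\mu,\nu)$ to $\St(\mu,\hat\nu)$. This map is onto (see also \cite{SchT23}). Indeed, let $(\tau^u)_{u\in\Sp}$ be the disintegration of $|y|\,\nu(dy)$ along $y\mapsto y/|y|$. Then $s\in\St(\mu,\hat\nu)$ is the image of
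\[
q^x(dy)=\frac1{|y|}\int\tau^u(dy)\,s^x(du)+\nu(\{0\})\,\delta_0(dy).
\]
For $s^x=\sigma_C^x\ll\hat\nu$, this is \eqref{eq:explicit}.

\begin{lem}\label{lem:cone}
For $m\in\M(\Sp)$, the relative interior $\ri\Z(m)$ is the set of vectors $\int a(u)u\,m(du)$, where $a$ is Borel and $0<\inf a\leq\sup a<\infty$. In particular, it contains the resultant of $m$.
\end{lem}
\begin{proof}
This set of vectors is convex and dense in $\Z(m)$. It is open in the span of $\Z(m)$, because one can add small linear functions to $a$ and $\int u\otimes u\,m(du)$ is invertible on this span. A relatively open convex set is the relative interior of its closure.
\end{proof}

\subsection{Definitions and first properties}
Let $\K$ be the class of closed convex subsets of $\R^d$ with nonempty interior. Its compact elements are the \emph{convex bodies}. For $C\in\K$, set $\Omega_C=\inte\dom h_C$. If $x\in\Omega_C$, then $h_C\leq M$ on some ball $x+B_\delta$, so
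\begin{equation}\label{eq:decay}
x\cdot z\leq M-\delta|z|,\qquad\forall z\in C.
\end{equation}
Also, the surface area of $C\cap B_R$ is at most that of $B_R$. Therefore $e^{x\cdot z}$ times a function of polynomial growth is integrable on $C$ and on $\partial C$, with tails controlled by $M$ and $\delta$. The corresponding integrals for $C\cap B_R$ converge to those for $C$ as $R\to\infty$. We refer to this approximation as \emph{truncation}.

For $x\in\Omega_C$, define
\[
L_C(x)=\int_Ce^{x\cdot z}\,dz,\qquad b_C(x)=\nabla\log L_C(x),
\]
\[
H_C(x)=\log L_C(x)-x\cdot b_C(x),\qquad g_C^x(y)=h_C(y)-b_C(x)\cdot y.
\]
Thus $b_C(x)$ and $H_C(x)$ are the mean and the entropy of the probability density proportional to $e^{x\cdot z}$ on $C$. Since $b_C(x)\in\inte C$, we have $g_C^x>0$ on $\Sp$. Translating $C$ does not change $\sigma_C^x$, $H_C(x)$ or $g_C^x$. If $A$ is an invertible linear map, a change of variables gives
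\begin{equation}\label{eq:linear}
\widehat{A_\#\sigma_C^x}=\sigma^{Ax}_{A^{-\top}C}.
\end{equation}

\begin{lem}\label{lem:basic}
Let $C\in\K$ and $x\in\Omega_C$. Then
\begin{equation}\label{eq:identities}
\int u\,\sigma_C^x(du)=x\qquad\text{and}\qquad\int g_C^x\,d\sigma_C^x=d.
\end{equation}
The measures $\sigma_C^x$, $x\in\Omega_C$, are mutually equivalent, and $\Z(\sigma_C^x)$ is the closure of $\dom h_C$.
\end{lem}
\begin{proof}
Apply the divergence theorem, with truncation, to the fields $e^{x\cdot z}w$, $w\in\R^d$, and $e^{x\cdot z}(z-b_C(x))$. The second has divergence $e^{x\cdot z}(d+x\cdot(z-b_C(x)))$, whose integral over $C$ is $d\,L_C(x)$. Since $z\cdot n_C(z)=h_C(n_C(z))$, we obtain \eqref{eq:identities}.

The equivalence is clear, and so is the fact that $\dom h_C$ carries $\sigma_C^x$. Let $w\notin C$. The segments from $w$ to a ball in $\inte C$ cross $\partial C$ in a set of positive area, and a supporting half-space at any crossing point excludes $w$. Hence
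\[
C=\{z: z\cdot u\leq h_C(u)\text{ for all }u\in\Supp\sigma_C^x\}.
\]
Every vector in the polar cone of $\Z(\sigma_C^x)$ is thus a recession direction of $C$, and so belongs to the polar cone of $\dom h_C$. The bipolar theorem gives $\dom h_C\subset\Z(\sigma_C^x)$.
\end{proof}

\subsection{A Minkowski type inequality and a compactness result}
The next lemma is a weighted form of Aleksandrov's variational formula \cite{HLYZ16,KL23}. Its proof is recalled in Section \ref{app:1}.

\begin{lem}\label{lem:variation}
Let $C$ be a convex body, $f$ a continuous function on $\Sp$, and $C_t=\{z: z\cdot u\leq h_C(u)+tf(u),\ \forall u\in\Sp\}$. Then
\[
\frac{d}{dt}\Big|_{t=0}\log L_{C_t}(x)=\int f\,d\sigma_C^x,\qquad\forall x\in\R^d.
\]
There are $a,t_0>0$ such that $|\log L_{C_t}(x)-\log L_C(x)|\leq a|t|(1+|x|)$ for all $x$ and all $|t|\leq t_0$.
\end{lem}

\begin{lem}\label{lem:mink}
Let $C,K\in\K$ and $x\in\Omega_C\cap\Omega_K$. Then
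\begin{equation}\label{eq:mink1}
\log L_K(x)-\log L_C(x)\leq\int(h_K-h_C)\,d\sigma_C^x
\end{equation}
and
\begin{equation}\label{eq:mink2}
e^{(H_K(x)-H_C(x))/d}\leq\frac1d\int g_K^x\,d\sigma_C^x.
\end{equation}
If both sides of \eqref{eq:mink2} equal $1$, then $K$ is a translate of $C$.
\end{lem}
\begin{proof}
For convex bodies, $t\mapsto\log L_{(1-t)C+tK}(x)$ is concave on $[0,1]$ by the Pr\'ekopa--Leindler inequality. Lemma \ref{lem:variation} with $f=h_K-h_C$ then gives \eqref{eq:mink1}. The general case follows by truncation, first of $C$ and then of $K$.

Translate the sets so that $b_C(x)=b_K(x)=0$, and set $a=\int h_K\,d\sigma_C^x>0$. We may assume $a<\infty$. The convex function $\log L_K$ is minimal at $x$, so for $\lambda>0$,
\[
\log L_{\lambda K}(x)=d\log\lambda+\log L_K(\lambda x)\geq d\log\lambda+H_K(x).
\]
Now \eqref{eq:mink1} for $\lambda K$ and \eqref{eq:identities} give $H_K(x)-H_C(x)\leq\lambda a-d-d\log\lambda$. Choosing $\lambda=d/a$ proves \eqref{eq:mink2}.

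If both sides equal $1$, then $L_K(x)=L_C(x)$ and $a=d$. Inequality \eqref{eq:mink1} for the closure $K'$ of $(C+K)/2$ yields $L_{K'}(x)\leq\sqrt{L_C(x)L_K(x)}$. This is an equality case of the Pr\'ekopa--Leindler inequality for $\mathbf 1_Ce^{x\cdot z}$ and $\mathbf 1_Ke^{x\cdot z}$. By Dubuc's theorem \cite{Dub77}, equality forces the two functions to agree almost everywhere up to a translation and a constant factor. Hence $K$ is a translate of $C$.
\end{proof}

\begin{lem}\label{lem:compact}
Let $m\in\M(\Sp)$ and $x_0\in\Omega:=\inte\Z(m)$. Let $C_j\in\K$ satisfy $x_0\in\Omega_{C_j}$ and
\[
\sup_j\Big(\int g^{x_0}_{C_j}\,dm+|\sigma_{C_j}^{x_0}|\Big)<\infty.
\]
Then $\Omega\subset\Omega_{C_j}$, and there is $C\in\K$ with $\Omega\subset\Omega_C$ such that, along a subsequence and for all $x\in\Omega$,
\[
\sigma_{C_j}^x\to\sigma_C^x\qquad\text{and}\qquad g_C^x\leq\liminf_jg_{C_j}^x\ \text{ pointwise}.
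\]
\end{lem}
\begin{proof}
Translate $C_j$ so that $b_{C_j}(x_0)=0$. Then $0\in C_j$ and $h_{C_j}=g_{C_j}^{x_0}\geq0$. Write $w\in\Omega$ as in Lemma \ref{lem:cone}. Jensen's inequality gives $h_{C_j}(w)\leq(\sup a)\int h_{C_j}\,dm$. By convexity, the $h_{C_j}$ are locally uniformly bounded on $\Omega$. So for each $x\in\Omega$, \eqref{eq:decay} holds with constants independent of $j$.

By Blaschke's selection theorem and a diagonal argument, there is a closed convex set $C$ such that, along a subsequence, $C_j\cap B_R\to C\cap B_R$ in the Hausdorff metric for every $R$. Then $h_C\leq\liminf h_{C_j}$, and $\mathbf 1_{C_j}\to\mathbf 1_C$ almost everywhere. Inequality \eqref{eq:mink1} with $K=B_1$ gives
\[
\log L_{C_j}(x_0)\geq\log L_{B_1}(x_0)+d-|\sigma_{C_j}^{x_0}|.
\]
By dominated convergence, $C$ has positive volume. Thus $C\in\K$, and $L_{C_j}\to L_C$, $b_{C_j}\to b_C$ on $\Omega$. This proves the assertion on $g_C^x$.

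Finally, for a convex body $K$, the image of the area measure of $\partial K$ under $z\mapsto(z,n_K(z))$ is the support measure of order $d-1$, which depends weakly continuously on $K$ \cite[Section 4.2]{Sch14}. Apply this to $C_j\cap B_R$ and let $R\to\infty$. Since the tails are uniformly small, $\sigma_{C_j}^x\to\sigma_C^x$.
\end{proof}

\section{A Minkowski problem for pairs of measures}\label{sec:2}

We first solve \eqref{eq:M} among convex bodies, and then reach all irreducible pairs by approximation. From now on, $\theta=\hat\nu$. A \emph{solution} of \eqref{eq:M} is a set $C\in\K$ such that $\mu(\Omega_C)=1$ and $\mu\sigma_C=\theta$. By \eqref{eq:identities}, a solution satisfies $\sigma_C\in\St(\mu,\theta)$, and Condition \eqref{eq:T} reads
\begin{equation}\label{eq:T2}
\iint g_C^x\,ds^x\,\mu(dx)\leq d,\qquad\forall s\in\St(\mu,\theta).
\end{equation}

\begin{lem}\label{lem:unique}
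Two solutions of \eqref{eq:M} satisfying \eqref{eq:T} are translates of each other. A solution with $h_C\in L^1(\nu)$ satisfies \eqref{eq:T}.
\end{lem}
\begin{proof}
Let $C,K$ be two such solutions and $r=e^{(H_K-H_C)/d}$. By \eqref{eq:mink2} and \eqref{eq:T2},
\[
\int r\,d\mu\leq\frac1d\iint g_K^x\,d\sigma_C^x\,\mu(dx)\leq1.
\]
By symmetry, $\int r^{-1}\,d\mu\leq1$. Since $r+r^{-1}\geq2$, we get $r=1$ almost everywhere, and both sides of \eqref{eq:mink2} equal $1$ for almost every $x$. Lemma \ref{lem:mink} gives the first claim. If $h_C\in L^1(\nu)$, the left-hand side of \eqref{eq:T} is $\int h_C\,d\nu-\int h_C\,d\theta=0$.
\end{proof}

\subsection{Strictly ordered pairs}

\begin{thm}\label{thm:bounded}
The following are equivalent:
\begin{itemize}
\item[$(i)$] $\int\varphi\,d\mu<\int\varphi\,d\nu$ for every nonlinear, convex, positively $1$-homogeneous $\varphi:\R^d\to\R$;
\item[$(ii)$] some convex body solves \eqref{eq:M}.
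\end{itemize}
This body is unique up to translation.
\end{thm}
\begin{proof}
Uniqueness follows from Lemma \ref{lem:unique}. Assume $(ii)$, let $\varphi$ be as in $(i)$, and let $z$ be a subgradient of $\varphi$ at $x$. The function $y\mapsto\varphi(y)-z\cdot y$ is nonnegative and vanishes at $x$. Its zero set is a closed convex cone different from $\R^d$, whereas $\Z(\sigma_C^x)=\R^d$. Hence $\int\varphi\,d\sigma_C^x>\varphi(x)$, and $(i)$ follows by integration.

Assume $(i)$. Testing with $|y|+w\cdot y$ for all $w$ shows that $\mu$ and $\nu$ have the same resultant. So the functional
\[
J(K)=\int h_K\,d\theta-\int\log L_K\,d\mu
\]
on convex bodies is translation invariant. It is finite and continuous, because $|\log L_K(x)-\log\vol K|\leq|x|\max_{z\in K}|z|$. The compact convex sets of diameter $1$ containing $0$ form a compact family. By $(i)$, there is therefore $\delta>0$ such that $\int h_K\,d\nu-\int h_K\,d\mu\geq\delta\diam K$ for all $K$. Since $\log L_K\leq h_K+\log\vol K$,
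\[
J(K)\geq\delta\diam K-\log\vol K.
\]
Along a minimizing sequence, the diameters are thus bounded and the volumes stay away from $0$. Hence $J$ has a minimizer $C$. With $f$ and $C_t$ as in Lemma \ref{lem:variation}, we have $h_{C_t}\leq h_C+tf$, and so
\[
0\leq J(C_t)-J(C)\leq t\int f\,d\theta-\int(\log L_{C_t}-\log L_C)\,d\mu.
\]
Divide by $t$ and let $t\to0^\pm$. Dominated convergence gives $\int f\,d\theta=\iint f\,d\sigma_C^x\,\mu(dx)$.
\end{proof}

If $\mu\leq_{phc}\nu$ and $\varepsilon>0$, then $(\mu,\theta+\varepsilon\omega)$ satisfies $(i)$, since $\int\varphi\,d\omega>0$ for nonlinear $\varphi$. We denote by $C_\varepsilon$ the convex body with centroid $0$ such that
\begin{equation}\label{eq:Ceps}
\mu\sigma_{C_\varepsilon}=\theta+\varepsilon\omega.
\end{equation}
The next lemma is essentially \cite[Propositions 3.11 and 3.12]{SchT23}, and the idea of adding the remainder to the kernel comes from \cite{CGK23}. It is proved in Section \ref{app:2}.

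\begin{lem}\label{lem:komlos}
Let $\theta_j\to\theta$ in $\M(\Sp)$ and $s_j\in\St(\mu,\theta_j)$. There are finite convex combinations $\tilde s_j$ of $s_j,s_{j+1},\dots$ and a kernel $s$ such that $\tilde s_j^x\to s^x$ for almost every $x$. The measure $\theta-\mu s$ is nonnegative with resultant $0$, and $\bar s^x=s^x+\theta-\mu s$ defines an element of $\St(\mu,\theta)$.
\end{lem}

\begin{rem}\label{rem:strassen}
Applying Lemma \ref{lem:komlos} to \eqref{eq:Ceps} shows that $\mu\leq_{phc}\nu$ implies $\St(\mu,\nu)\neq\emptyset$. So Theorem \ref{thm:bounded} yields the theorems of \cite{CGK23,SchT23} and Strassen's theorem in $\R^n$. For $\mu=\delta_0$, Condition $(i)$ says that $\theta$ has resultant $0$ and is not carried by a hyperplane, and one recovers Minkowski's theorem.
\end{rem}

\subsection{Irreducible pairs}
We use a kernel with maximal supports, as in \cite{DT19}.

\begin{lem}\label{lem:maximal}
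If $\St(\mu,\theta)\neq\emptyset$, it contains a kernel $s_*$ such that every $s\in\St(\mu,\theta)$ satisfies $\Supp s^x\subset\Supp s_*^x$ for almost every $x$.
\end{lem}
\begin{proof}
Let $(U_i)$ be a countable basis of open sets of $\Sp$. For each $i$, choose a sequence in $\St(\mu,\theta)$ along which $\mu\{x:s^x(U_i)>0\}$ tends to its supremum. A convex combination $s_*$ of all these kernels, with positive weights, attains every supremum. Comparing $s_*$ with $(s+s_*)/2$ shows that, for almost every $x$, $s^x(U_i)>0$ implies $s_*^x(U_i)>0$.
\end{proof}

\begin{thm}\label{thm:main}
Suppose that the support of $\nu$ spans $\R^d$, and let $\Omega=\inte\Z(\nu)$. The following are equivalent:
\begin{itemize}
\item[$(i)$] $(\mu,\nu)$ is irreducible;
\item[$(ii)$] some $s\in\St(\mu,\theta)$ satisfies $\Z(s^x)=\Z(\nu)$ for almost every $x$;
\item[$(iii)$] Equation \eqref{eq:M} has a solution;
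\item[$(iv)$] some $q\in\St(\mu,\nu)$ is such that $q^x$ is equivalent to $\nu$ for almost every $x$.
\end{itemize}
In this case, up to translation, exactly one solution $C$ satisfies \eqref{eq:T}. Moreover, $\Omega_C=\Omega$, and $\sigma_{C_\varepsilon}^x\to\sigma_C^x$ as $\varepsilon\to0$ for every $x\in\Omega$.
\end{thm}
\begin{proof}
Assume $(iii)$. By Lemma \ref{lem:basic}, each $\sigma_C^x$ is equivalent to $\theta$, and $\Omega_C=\Omega$. So \eqref{eq:explicit} gives $(iv)$, which implies $(i)$. Assume $(i)$. No kernel of $\St(\mu,\theta)$ sends mass from $\{x:s_*^x(U_i)=0\}$ to $U_i$, so this set is $\mu$-null whenever $\theta(U_i)>0$. Hence $\Supp s_*^x=\Supp\theta$ almost everywhere, which gives $(ii)$.

Now let $s_0$ be a kernel as in $(ii)$. Then $\mu\leq_{phc}\nu$ by Jensen's inequality, and $\mu(\Omega)=1$ by Lemma \ref{lem:cone}. We construct a solution satisfying \eqref{eq:T} in three steps.

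\noindent\textbf{Step 1.} We prove an a priori bound. Integrating the second identity of \eqref{eq:identities} for $C_\varepsilon$ gives
\[
\int h_{C_\varepsilon}\,d\theta+\varepsilon\int h_{C_\varepsilon}\,d\omega-\int x\cdot b_{C_\varepsilon}(x)\,\mu(dx)=d.
\]
All terms are finite because $C_\varepsilon$ is bounded, and the second is nonnegative. Therefore, for every $s\in\St(\mu,\theta)$,
\begin{equation}\label{eq:apriori}
\iint g_{C_\varepsilon}^x\,ds^x\,\mu(dx)=\int h_{C_\varepsilon}\,d\theta-\int x\cdot b_{C_\varepsilon}(x)\,\mu(dx)\leq d.
\end{equation}

\noindent\textbf{Step 2.} We pass to the limit. Let $\varepsilon_j\to0$ and
\[
F_j(x)=\int g^x_{C_{\varepsilon_j}}\,ds_0^x+|\sigma^x_{C_{\varepsilon_j}}|.
\]
By \eqref{eq:Ceps} and \eqref{eq:apriori}, $\int F_j\,d\mu\leq d+|\theta|+\varepsilon_j$. Fatou's lemma provides $x_0\in\Omega$ with $\Z(s_0^{x_0})=\Z(\nu)$ and $\liminf F_j(x_0)<\infty$. Along a subsequence, Lemma \ref{lem:compact} applies with $m=s_0^{x_0}$ and yields a set $C\in\K$. By Fatou's lemma in \eqref{eq:apriori}, $C$ satisfies \eqref{eq:T2}. By Fatou's lemma in \eqref{eq:Ceps}, tested against nonnegative continuous functions, $\mu\sigma_C\leq\theta$.

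\noindent\textbf{Step 3.} We show that no mass is lost. The nonnegative measure $\theta'=\theta-\mu\sigma_C$ has resultant $0$. So $s^x=\sigma_C^x+\theta'$ defines an element of $\St(\mu,\theta)$. For this kernel, \eqref{eq:T2} and \eqref{eq:identities} give
\[
d+\iint g_C^x\,d\theta'\,\mu(dx)\leq d.
\]
Since $g_C^x>0$ on $\Sp$, we conclude that $\theta'=0$. Thus $C$ solves \eqref{eq:M} and satisfies \eqref{eq:T}.

Uniqueness is Lemma \ref{lem:unique}. As the sequence $(\varepsilon_j)$ was arbitrary, the convergence of $\sigma_{C_\varepsilon}^x$ follows.
\end{proof}

\begin{rem}
If $\mu$ has compact support in $\Omega$, every solution satisfies $\int h_C\,d\nu=d+\int x\cdot b_C(x)\,\mu(dx)<\infty$. In that case \eqref{eq:M} alone determines $C$ up to translation.
\end{rem}

\begin{rem}
Let $W(z)=\int e^{x\cdot z}L_C(x)^{-1}\,\mu(dx)$. Equation \eqref{eq:M} says that $\theta$ is the image under $n_C$ of the measure $W\Ha^{d-1}$ on $\partial C$. If $\nu$ has a density, then $h_C$ is differentiable $\nu$ almost everywhere, and \eqref{eq:explicit} becomes
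\[
q^x(dy)=\frac{e^{x\cdot\nabla h_C(y)}}{L_C(x)\,W(\nabla h_C(y))}\,\nu(dy).
\]
\end{rem}

\section{The particular case of martingale couplings}\label{sec:3}

In this section, $\mu$ and $\nu$ are probability measures on $\R^n$ with finite first moments. We apply Theorem \ref{thm:main} in dimension $n+1$.

Following \cite{CEK15}, a convex function $\psi:\R^n\to\R\cup\{+\infty\}$ is \emph{essentially continuous} if it is lower semicontinuous and equals $+\infty$ at $\Ha^{n-1}$ almost every boundary point of its domain. We call $\psi$ \emph{admissible} if, in addition, $0<\int e^{x\cdot z-\psi(z)}\,dz<\infty$ for $\mu$ almost every $x$. For such $x$, let $p_\psi^x$ be the image under $\nabla\psi$ of the probability measure proportional to $e^{x\cdot z-\psi(z)}\,dz$. The Legendre transform of $\psi$ is denoted by $\psi^*$.

\begin{thm}\label{thm:martingale}
Suppose that $\nu$ is not carried by an affine hyperplane. The following are equivalent:
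\begin{itemize}
\item[$(i)$] whenever $\mu(A)\nu(B)>0$, some martingale coupling of $\mu$ and $\nu$ charges $A\times B$;
\item[$(ii)$] there is an admissible $\psi$ such that $\mu p_\psi=\nu$.
\end{itemize}
In this case $p_\psi$ is a martingale kernel. Up to translations and additive constants, exactly one such $\psi$ satisfies
\begin{equation}\label{eq:Tmart}
\int\Big(\int\psi^*\,dp^x-\int\psi^*\,dp_\psi^x\Big)\,\mu(dx)\leq0
\end{equation}
for all martingale kernels $p$ from $\mu$ to $\nu$. Condition \eqref{eq:Tmart} is automatic if $\psi^*\in L^1(\nu)$.
\end{thm}
\begin{proof}
Identify $\R^n$ with $\R^n\times\{1\}\subset\R^{n+1}$. Then $\St(\mu,\nu)$ is the set of martingale kernels, $(i)$ is irreducibility, and the support of $\nu$ spans $\R^{n+1}$. A measure $m$ on this hyperplane is determined by $\hat m$.

Let $\psi$ be convex and lower semicontinuous, with a domain of nonempty interior, and let $C=\{(z,t):t\leq-\psi(z)\}$. Then
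\[
L_C(x,1)=\int e^{x\cdot z-\psi(z)}\,dz,\qquad h_C(y,1)=\psi^*(y).
\]
An integrable log-concave function with positive integral decays exponentially. So $L_C(x,1)<\infty$ if and only if $(x,1)\in\Omega_C$.

The boundary of $C$ has two parts. Above $\inte\dom\psi$, it is a graph on which $n_C\,d\Ha^n=(\nabla\psi(z),1)\,dz$. This part contributes exactly $\hat p_\psi^x$ to $\sigma_C^{(x,1)}$. Above the boundary of $\dom\psi$, the normals are horizontal. This second part has zero area if and only if $\psi$ is essentially continuous.

Hence, under $(ii)$, the set $C$ solves \eqref{eq:M}. This gives $(i)$, and the martingale property follows from \eqref{eq:identities}.

Conversely, assume $(i)$ and let $C$ solve \eqref{eq:M}. The measures $\sigma_C^{(x,1)}$ are equivalent to $\hat\nu$, so they are carried by the open upper hemisphere. By Lemma \ref{lem:basic}, $\dom h_C\subset\{y_{n+1}\geq0\}$, and $\dom h_C$ contains points $(x,1)$. Therefore $C$ has the above form for some $\psi$. Its horizontal normals carry no mass, so $\psi$ is admissible and $(ii)$ holds. Finally, \eqref{eq:Tmart} is Condition \eqref{eq:T}, and translating $C$ amounts to translating $\psi$ and adding a constant.
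\end{proof}

For example, $\psi(z)=\frac12z\cdot\Sigma z$ gives the Gaussian kernel with mean $x$ and covariance $\Sigma$. The function $\psi(z)=\log(1+\sum_ie^{z_i})$ gives the Dirichlet law with parameters $x_1,\dots,x_n,1-\sum_ix_i$.

\section{Arbitrary pairs and a weak transport problem}\label{sec:4}

We return to $\R^d$ and assume only that $\mu\leq_{phc}\nu$. We describe the cells of the pair, introduce a concave functional of measures, and use it to select a kernel.

\subsection{The cells}
By Remark \ref{rem:strassen}, $\St(\mu,\theta)\neq\emptyset$. Let $s_*$ be given by Lemma \ref{lem:maximal}. Set $\Z_x=\Z(s_*^x)$, let $V_x$ be the span of $\Z_x$, and let $k_x=\dim V_x$. For every $s\in\St(\mu,\theta)$, the measure $s^x$ is carried by $\Z_x$ for almost every $x$. The \emph{cell} of $x$ is $I(x)=\ri\Z_x$, and it contains $x$ by Lemma \ref{lem:cone}.

The distance from $y$ to $\Z_x$ is the infimum of $|y-\int a(u)u\,s_*^x(du)|$ over a countable dense family of nonnegative continuous functions $a$. So $x\mapsto\Z_x$ is Borel, when cones are identified with their intersections with $B_1$ in the Hausdorff metric. For questions of measurability, we identify $V_x$ with $\R^{k_x}$ through an orthonormal basis depending in a Borel way on $V_x$.

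The following conical version of the convex paving of \cite{DT19,OS17} is proved in Section \ref{app:3}.

\begin{lem}\label{lem:paving}
There is a $\mu$-null set $N$ such that, for $x,x'\notin N$, the cells $I(x)$ and $I(x')$ are equal or disjoint.
\end{lem}

\subsection{A concave functional}
Let $V$ be a linear subspace of dimension $k\geq1$. We apply the definitions of Section \ref{sec:1} inside $V$. For $m\in\M(\Sp\cap V)$ with resultant $x$, set
\[
v(m)=v_V(m)=\inf_K\ \frac1k\,e^{-H_K(x)/k}\int g_K^x\,dm,
\]
where $K$ runs over the convex bodies of $V$.

\begin{lem}\label{lem:v}
\leavevmode
\begin{enumerate}
\item[(a)] The function $v$ is upper semicontinuous. It is concave and nondecreasing on the measures with a given resultant. Moreover, $0\leq v(m)\leq a_d(1+|m|)$, where $a_d$ depends only on $d$.
\item[(b)] If $\Supp m$ does not span $V$, then $v(m)=0$. Otherwise, $m=\sigma_C^x$ for a set $C=C(m)\subset V$, unique up to translation, and $v(m)=e^{-H_C(x)/k}$.
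\item[(c)] Let $v(m)>0$ and $C=C(m)$, and let $m'\in\M(\Sp\cap V)$ have resultant $x$. Then
\[
\frac{v(m')}{v(m)}\leq\frac1k\int g_C^x\,dm'.
\]
If both sides equal $1$, then $m'=m$.
\item[(d)] In the setting of \emph{(c)}, let $m_t=(1-t)m+tm'$. Then
\[
\lim_{t\downarrow0}\frac{v(m_t)-v(m)}{t\,v(m)}=\frac1k\int g_C^x\,dm'-1\in[-1,+\infty].
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) Each function in the infimum is continuous in $m$. It is affine and nondecreasing when the resultant is fixed. For the bound, take $K=B_r\cap V$ with $r=1/(1+|m|)$. Then $|x\cdot z|\leq1$ on $K$, so $H_K(x)\geq\log\vol K-2$, while $\int g_K^x\,dm\leq2$.

(b) If a unit vector $e\in V$ is orthogonal to $\Supp m$, take $K=(B_1\cap V)+[-Re,Re]$. Then $\int g_K^x\,dm\leq2|m|$, and $H_K(x)\geq\log\vol K-2|x|\to\infty$ as $R\to\infty$. If $\Supp m$ spans $V$, apply Theorem \ref{thm:main} to $(\delta_x,m)$. Here $m$ is the only kernel, so \eqref{eq:T} is automatic. This gives $C$, and \eqref{eq:mink2} gives $v(m)\geq e^{-H_C(x)/k}$. Truncating $C$ gives
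\[
v(m')\leq\frac1k\,e^{-H_C(x)/k}\int g_C^x\,dm'
\]
for all $m'$ with resultant $x$. Taking $m'=m$ completes the proof of (b).

(c) The inequality has just been proved. If both sides equal $1$, then $v(m')>0$, and the equality case of Lemma \ref{lem:mink} shows that $C(m')$ is a translate of $C$.

(d) The limit $M$ exists by concavity, and $-1\leq M\leq\frac1k\int g_C^x\,dm'-1$ by (c). Suppose that $M<\infty$. For $0<t\leq1/2$, let $g_t=g^x_{C(m_t)}$, so that $\int g_t\,dm_t=k$. By (c) and concavity,
\[
\int g_t\,dm\geq k\,\frac{v(m)}{v(m_t)}\geq\frac{k}{1+Mt}.
\]
It follows that $\int g_t\,dm'\leq k(1+M)/(1+Mt)$. Also $\int g_t\,dm\leq2k$, and $|m_t|$ is bounded. So Lemma \ref{lem:compact} applies as $t\to0$. The limit set $C'$ satisfies $\sigma_{C'}^x=m$, and is thus a translate of $C$. Fatou's lemma gives $\int g_C^x\,dm'\leq k(1+M)$.
\end{proof}

\subsection{Structure of the optimal kernel}
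For $s\in\St(\mu,\theta)$, write $v_s(x)=v_{V_x}(s^x)$. When $k_x=0$, we have $s^x=0$, and we set $v_s(x)=1$ and $\sigma^0_{\{0\}}=0$. Note that $v_{s_*}>0$.

The optimality criterion below is the one defining num\'eraire portfolios in mathematical finance \cite{Kar10}. It remains meaningful when logarithmic utilities are infinite.

\begin{thm}\label{thm:general}
Let $\mu\leq_{phc}\nu$. There is a unique $\bar s\in\St(\mu,\theta)$ such that $v_{\bar s}>0$ almost everywhere and
\begin{equation}\label{eq:num}
\int k_x\,\frac{v_s(x)}{v_{\bar s}(x)}\,\mu(dx)\leq\int k_x\,\mu(dx),\qquad\forall s\in\St(\mu,\theta).
\end{equation}
Moreover, to almost every cell $I$ one can associate a closed convex set $C_I$ in the span of $I$, with $\Omega_{C_I}=I$, such that
\[
\bar s^x=\sigma^x_{C_{I(x)}}\qquad\text{for almost every }x.
\]
Under the equivalent conditions of Theorem \ref{thm:main}, there is a single cell, and $C_I$ is the solution satisfying \eqref{eq:T}.
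\end{thm}
\begin{proof}
\textbf{Step 1.} We prove existence. For $j\geq1$, consider the concave functional
\[
s\mapsto\int k\log(v_s+1/j)\,d\mu
\]
on $\St(\mu,\theta)$. By Lemma \ref{lem:v}(a), the functions $v_s$ are bounded in $L^1(\mu)$, so the integrands are uniformly integrable. Apply Lemma \ref{lem:komlos} to a maximizing sequence. The convex combinations still form a maximizing sequence. Since $v$ is upper semicontinuous and nondecreasing, the resulting kernel, which we call $s_j$, is a maximizer.

Fix $s\in\St(\mu,\theta)$ and compare $s_j$ with $(1-t)s_j+ts$. By concavity of $v$,
\[
\int\frac kt\log\Big(1-t+t\,\frac{v_s+1/j}{v_{s_j}+1/j}\Big)\,d\mu\leq0.
\]
Let $t\to0$ and use Fatou's lemma. We obtain in particular
\[
\int k\,\frac{v_s}{v_{s_i}+1/j}\,d\mu\leq\int k\,d\mu,\qquad\forall i\geq j.
\]
The left-hand side is convex in the kernel $s_i$. So the inequality also holds for the combinations $\tilde s_j$ obtained by applying Lemma \ref{lem:komlos} to $(s_j)$. The kernel $\bar s$ given by that lemma does not depend on $s$ and satisfies $v_{\bar s}\geq\limsup v_{\tilde s_j}$. Fatou's lemma yields \eqref{eq:num}, with the convention $0/0=0$. Taking $s=s_*$ shows that $v_{\bar s}>0$ almost everywhere.

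\noindent\textbf{Step 2.} We prove uniqueness. Apply \eqref{eq:num} to $(1-t)\bar s+ts$ and let $t\downarrow0$. Lemma \ref{lem:v}(d) and monotone convergence give
\begin{equation}\label{eq:Tgen}
\iint g^x_{C(\bar s^x)}\,ds^x\,\mu(dx)\leq\int k\,d\mu,\qquad\forall s\in\St(\mu,\theta).
\end{equation}
We claim that if $s\in\St(\mu,\theta)$ satisfies $v_s>0$ and
\begin{equation}\label{eq:reverse}
\int k\,\frac{v_{\bar s}}{v_s}\,d\mu\leq\int k\,d\mu,
\end{equation}
then $s=\bar s$. Indeed, adding \eqref{eq:num} and \eqref{eq:reverse} shows that $v_s=v_{\bar s}$ almost everywhere. By \eqref{eq:Tgen}, both sides in Lemma \ref{lem:v}(c) then equal $1$ for $m=\bar s^x$, $m'=s^x$ and almost every $x$ with $k_x>0$. This proves the claim, and uniqueness follows.

\noindent\textbf{Step 3.} We identify $\bar s$. By \eqref{eq:Tgen} with $s=s_*$, the measure $s_*^x$ is carried by $\dom h_{C(\bar s^x)}$, which lies in $\Z(\bar s^x)$ by Lemma \ref{lem:basic}. Hence $\Z(\bar s^x)=\Z_x$ almost everywhere.

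Disintegrate $\mu=\int\mu_I\,\alpha(dI)$ along $x\mapsto I(x)$, and set $\theta_I=\mu_I\bar s$. For $\alpha$ almost every $I\neq\{0\}$, the measure $\mu_I$ has a finite first moment and $\theta_I$ is finite. Moreover, $\bar s$ satisfies Condition $(ii)$ of Theorem \ref{thm:main} for $(\mu_I,\theta_I)$ in the span of $I$. Let $C_I$ be the solution for this pair satisfying \eqref{eq:T}, and put $s^x=\sigma^x_{C_{I(x)}}$.

The kernel $s$ is measurable. Indeed, let $C_{I,\varepsilon}$ be the body defined by \eqref{eq:Ceps} for $(\mu_I,\theta_I)$. It is characterized by that equation and by its centroid. So $I\mapsto C_{I,\varepsilon}$ has a Borel graph, and is therefore Borel. The map $(K,x)\mapsto\sigma_K^x$ is continuous on convex bodies, and $s^x=\lim_j\sigma^x_{C_{I(x),1/j}}$ by Theorem \ref{thm:main}.

Since $\mu s=\int\theta_I\,\alpha(dI)=\theta$, we have $s\in\St(\mu,\theta)$. Lemma \ref{lem:v}(c) and Condition \eqref{eq:T2} for $C_I$ give $\int(v_{\bar s}/v_s)\,d\mu_I\leq1$. As $k_x$ is constant on each cell, \eqref{eq:reverse} holds. By Step 2, $s=\bar s$.
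\end{proof}

We now interpret $\bar s$ in the framework of \cite{CGK23}. For $m$ carried by $V_x$, consider the cost
\[
c(x,m)=\sup_K\Big\{\log L_K(x)-\int h_K\,dm\Big\},
\]
where $K$ runs over the convex bodies of $V_x$, with $c=0$ if $k_x=0$. Translating $K$ shows that $c(x,m)=+\infty$ unless $m$ has resultant $x$. So the constraint on first moments is built into the cost. For irreducible pairs spanning $\R^d$, we have $V_x=\R^d$, and $c$ does not depend on $(\mu,\nu)$.

\begin{cor}\label{cor:wot}
For every $q\in\St(\mu,\nu)$,
\[
\int\big(c(x,q^x)-c(x,\bar s^x)\big)\,\mu(dx)\geq0,
\]
with equality if and only if $\hat q=\bar s$.
\end{cor}
\begin{proof}
By \eqref{eq:mink1} and truncation, $c(x,\sigma_C^x)=H_C(x)-k_x$. If $\Supp m$ does not span $V_x$, the bodies used in Lemma \ref{lem:v}(b) give $c(x,m)=+\infty$. The integrand therefore equals $-k\log r\geq k(1-r)$, where $r=v_{\hat q}/v_{\bar s}$. The inequality follows from \eqref{eq:num}. Equality forces $r=1$ almost everywhere, and then $\hat q=\bar s$ by Step 2 above.
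\end{proof}

\begin{cor}\label{cor:mart}
Theorem \ref{thm:general} associates a martingale coupling to every pair $\mu\leq_c\nu$ of probability measures on $\R^n$ with finite first moments. This selection commutes with invertible affine maps. On almost every cell not reduced to a point, and in affine coordinates on that cell, the kernel is $p_\psi^x$ for an essentially continuous convex function $\psi$ depending only on the cell. On the other cells it is $\delta_x$.
\end{cor}
\begin{proof}
Identify $\R^n$ with $\R^n\times\{1\}$. Then $\mu\leq_{phc}\nu$, and affine maps extend to linear maps of $\R^{n+1}$. An invertible linear map $A$ sends kernels to kernels and cells to cells. A change of variables shows that it multiplies $v_s(x)$ by $|\det(A|_{V_x})|^{1/k_x}$, which does not depend on $s$. So $A$ preserves \eqref{eq:num}. The form of the kernel follows from \eqref{eq:linear} and the computation in the proof of Theorem \ref{thm:martingale}, applied in each $V_x$.
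\end{proof}

\appendix
\section{Proofs of the technical lemmas}

\subsection{Proof of Lemma \ref{lem:variation}}\label{app:1}
We follow the radial method of \cite{HLYZ16}. After a translation, $0\in\inte C$. For small $t$, the radial function $\rho_t$ of $C_t$ satisfies
\[
\frac1{\rho_t(w)}=\max_{u\in\Sp}\frac{w\cdot u}{h_C(u)+tf(u)},\qquad w\in\Sp.
\]
It is Lipschitz in $t$, uniformly in $w$. For almost every $w$, the maximum at $t=0$ is attained only at $n=n_C(\rho_0(w)w)$. The derivative of $\rho_t(w)$ at $0$ is then $\rho_0(w)f(n)/h_C(n)$. In polar coordinates,
\[
\frac d{dt}\Big|_{t=0}L_{C_t}(x)=\int_\Sp e^{\rho_0(w)\,x\cdot w}\rho_0(w)^d\,\frac{f(n)}{h_C(n)}\,dw=\int_{\partial C}e^{x\cdot z}f(n_C(z))\,\Ha^{d-1}(dz).
\]
Here we used that $z=\rho_0(w)w$ transforms $\rho_0^d\,dw$ into $h_C(n)\,\Ha^{d-1}(dz)$.

For the bound, note that $(1-a|t|)C\subset C_t\subset(1+a|t|)C$ with $a=\max_\Sp|f|/h_C$. It remains to use $\log L_{\lambda C}(x)=d\log\lambda+\log L_C(\lambda x)$ and the fact that $\log L_C$ is Lipschitz. \qed

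\subsection{Proof of Lemma \ref{lem:komlos}}\label{app:2}
By Koml\'os' theorem \cite{Kom67}, a bounded sequence $(F_j)$ in $L^1(\mu)$ admits convex combinations of $F_j,F_{j+1},\dots$ that converge almost everywhere to a finite limit. Let $(f_i)$ be dense in the continuous functions on $\Sp$, with $f_0=1$. Apply the theorem successively to $x\mapsto\int f_i\,ds_j^x$ and take a diagonal sequence. This gives $\tilde s_j$ and $s$. Almost every $s^x$ has resultant $x$, and $\mu s\leq\theta$ by Fatou's lemma. Both $\mu s$ and $\theta$ have resultant $\int x\,d\mu$, which proves the remaining claims. \qed

\subsection{Proof of Lemma \ref{lem:paving}}\label{app:3}
We use an exchange argument in the manner of \cite{BJ16}. Let $\Gamma$ be the set of pairs $(x,x')$ with the following two properties:
\begin{itemize}
\item $s_*^{x'}(\Sp\setminus\Z_x)>0$;
\item there are $\delta>0$ and $\rho,\rho'\in\M(\Sp)$ with equal resultants such that $\rho\leq s_*^x$ and $\delta s_*^{x'}\leq\rho'\leq s_*^{x'}$.
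\end{itemize}
For fixed $\delta$, the second property is a closed condition on $(s_*^x,s_*^{x'})$, by compactness. So $\Gamma$ is Borel. By the Jankov--von Neumann theorem, we can choose $(\rho,\rho')$ as a universally measurable function on $\Gamma$. Set $\rho=\rho'=0$ outside $\Gamma$.

Let $(X,X')$ be any coupling of $\mu$ with itself, evaluate $(\rho,\rho')$ at $(X,X')$, and define
\[
s^x=s_*^x+\tfrac12\E[\rho'-\rho\mid X=x]+\tfrac12\E[\rho-\rho'\mid X'=x].
\]
Then $s^x\geq\frac12\E[\rho'\mid X=x]\geq0$ and $s\in\St(\mu,\theta)$. Since $s^x$ is carried by $\Z_x$, we get $\rho'(\Sp\setminus\Z_X)=0$ almost surely. That is, $(X,X')\notin\Gamma$ almost surely.

By a theorem of Kellerer \cite{Kel84} (see \cite[Proposition 2.1]{BGMS09}), a Borel set that is null for all such couplings is contained in $(N\times\R^d)\cup(\R^d\times N)$ for some $\mu$-null set $N$. Let $x,x'\notin N$ with $I(x)\cap I(x')\neq\emptyset$. Represent a small multiple of a common point of the two cells as in Lemma \ref{lem:cone}. This shows that $(x,x')$ has the second property. The first must then fail, so $\Z_{x'}\subset\Z_x$. By symmetry, $I(x)=I(x')$. \qed

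\end{document}
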